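\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbb A}
\newcommand{\bH}{\mathbb H}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{The Least Nash Error of Markov Feedback in\\ Forward-Backward Mean Field LQG Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the forward-backward mean field linear-quadratic-Gaussian (LQG) game of Huang, Wang and Xiao, the decentralized strategies form an $O(N^{-1/2})$-Nash equilibrium, but each of the $N$ agents has to remember its initial state. We determine how well the agents can do without this memory. We assume the contraction condition of that paper, a nondegeneracy condition on the coefficients, and an initial law with a density and compact support in $(0,\infty)$. Unilateral deviations are open-loop. The least Nash error of Markov feedback on the states of all agents is then $(\kappa+o(1))N^{-1/2}$, with an explicit constant $\kappa>0$. The lower bound persists when the agents share $o(N)$ bits of memory. It is attained by a nonlinear feedback which drives one randomly selected agent towards the origin, where the multiplicative noise vanishes, and uses its state as a memory for the whole population. Feedback that is affine, or that uses only the agent's own current state, has a Nash error bounded away from zero. The original strategies have error $O(1/N)$.
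\end{abstract}

\section{Introduction}

Mean field games \cite{hmc06,ll} provide approximate Nash equilibria for large populations of weakly coupled agents. For forward dynamics these equilibria can usually be implemented without memory. In the LQG case the decentralized strategies are affine functions of the agent's current state \cite{hcm07}. When the relevant Riccati equations are solvable, exact equilibria are affine functions of the current states of all agents \cite{HZ,LWZ}. Markovian mean field equilibria also exist in general nonlinear models under convexity assumptions \cite{Lacker}.

Huang, Wang and Xiao \cite{HWX} introduced a game in which each agent follows a forward-backward stochastic differential equation (FBSDE), and pays $\frac12N_0y_i^2(0)$ for the initial value of its backward state. Their strategies have the form
\[
\tilde u_i(t)=-R^{-1}B\beta(t)x_i(t)+c(t)x_i(0)+\bar g(t),
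\]
and they prove the $\epsilon$-Nash property with $\epsilon=O(N^{-1/2})$. Later work covers control constraints with deterministic initial states \cite{ZL}, a direct method for backward games \cite{SS}, and well-posedness under monotonicity \cite{ZH}. The term $c(t)x_i(0)$ reflects the time-inconsistency of FBSDE control, which is analyzed by Wang, Yong and Zhou \cite{WYZ}.

We ask whether the result of \cite{HWX} can be improved to a state feedback, as in the forward theory, and at what price in $\epsilon$. Time-inconsistency does not settle this, because a nonlinear feedback can store information in the state that it controls. Our results are as follows. They hold under assumptions (H1)--(H3) of Section 2, for open-loop deviations.

(i) Markov strategies have $\epsilon\ge(\kappa-o(1))N^{-1/2}$, even if every agent observes all current states and the population shares $o(N)$ bits of memory (Theorem \ref{lower}). The constant $\kappa>0$ is given in \eqref{kappa}.

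(ii) There are Lipschitz state feedbacks, with $N$-dependent Lipschitz constants, for which $\epsilon=(\kappa+o(1))N^{-1/2}$ (Theorem \ref{upper}).

(iii) For feedback on the agent's own current state, and for affine feedback on all current states, $\epsilon$ stays bounded away from zero (Theorem \ref{simple}).

(iv) The strategies $\tilde u_i$ have $\epsilon=O(1/N)$ (Proposition \ref{orig}). Bounds of this order are known in forward models, see e.g.\ \cite{Liu}, and we include this one for comparison.

Thus the rate $N^{-1/2}$ can be improved with memory, and is exactly the best rate without it. It comes from the following balance. The noise $\sigma x_i\,dW_i$ is additive in $\log x_i$, so an agent close to the origin can reliably store a message of any length. Reaching that region within time $\delta$ costs order $1/\delta$, and each agent can be given this task with probability $1/N$. Meanwhile all agents diffuse away from their initial states, and each loses order $\delta$. The sum of $1/(N\delta)$ and $\delta$ is smallest at $\delta=N^{-1/2}$.

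The closest earlier results concern control without perfect recall. Signaling through the state goes back to Witsenhausen \cite{W68}, and Mitter and Sahai \cite{MS} showed that quantization can beat linear control by an unbounded factor. Lipsa and Martins \cite{LM} and Polyanskiy and Wu \cite{PW} study how well memoryless controllers preserve one initial state against additive noise over a long horizon. Our change of measure is in the spirit of the sphere-packing bounds in \cite{GPS}. Lemma \ref{static} is an exponential version of the small-noise estimation asymptotics in \cite{WV}. Selecting an agent by pushing the lowest one is borrowed from Atlas models \cite{BFK}, with the push reversed. We know of no earlier bound on the least Nash error of Markov strategies in a forward-backward game.

Section 2 sets up the game. Section 3 expresses the Nash error through a limiting control problem with a random state-average. Section 4 proves the lower bounds, Section 5 constructs the matching feedback, and Section 6 concludes.

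\section{Problem formulation}

Let $W_1,\dots,W_N$ be independent Brownian motions on $[0,T]$. Let $\{\cF_t\}$ be the augmented filtration generated by them and by the initial states $x_{10},\dots,x_{N0}$. Write $\bH$ for the space of real progressively measurable processes with $\|v\|^2=\E\int_0^Tv^2dt<\infty$, and put $\|v\|_*^2=\sup_t\E v^2(t)$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, on the agent or on the controls. They may depend on auxiliary parameters that are fixed before $N\to\infty$.

A \emph{profile} is an element $u=(u_1,\dots,u_N)\in\bH^N$. As in \cite{HWX}, the states and costs are
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=(Ax_i+Bu_i+Fx^{(N)})dt+\sigma x_i\,dW_i,&x_i(0)&=x_{i0},\\
-dy_i&=(Cy_i+Du_i+Hx_i+Lx^{(N)})dt-\textstyle\sum_jz_{ij}\,dW_j,\quad&y_i(T)&=Kx_i(T),
\end{aligned}\right.
\end{equation}
\begin{equation}\label{cost}
J_i(u)=\frac12\E\Big\{\int_0^T\big[Q(x_i-Sx^{(N)}-\eta)^2+Ru_i^2\big]dt+N_0y_i^2(0)\Big\}.
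\end{equation}
Here $x=(x_1,\dots,x_N)$ and $x^{(N)}=\frac1N\sum_jx_j$. The coefficients are real constants with $Q,N_0\ge0$ and $R>0$.

\begin{definition}\label{deferr}
The Nash error of $u$ is $\epsilon(u)=\max_i\epsilon_i(u)$, where
\[
\epsilon_i(u)=J_i(u)-\inf_{u_i'\in\bH}J_i(u_i',u_{-i}).
\]
\end{definition}

The other agents' control \emph{processes} stay fixed during a deviation, as in the statements of Problem (I) and Definition 5.1 of \cite{HWX}. The verification in \cite{HWX} instead keeps their feedback laws fixed. All our results concern Definition \ref{deferr}.

\begin{definition}\label{defmarkov}
A profile is Markov if, for every $s\in(0,T)$, the future $(x(t),u(t))_{t\in[s,T]}$ is conditionally independent of $\cF_s$ given $x(s)$. It is Markov with $n$ bits of memory if the same holds given $(x(s),\mathsf m_s)$, for some $\cF_s$-measurable $\mathsf m_s$ taking at most $2^n$ values.
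\end{definition}

A \emph{Lipschitz feedback} is a rule $u(t)=\phi(t,x(t))$, where $\phi$ is Borel, Lipschitz in $x$ uniformly in $t$, and $\phi(\cdot,0)$ is bounded. It generates a unique profile, which is Markov.

We next recall the quantities used in \cite{HWX}. Let $\beta$ and $\zeta$ solve
\begin{align*}
&\dot\beta+(2A+\sigma^2)\beta-R^{-1}B^2\beta^2+Q=0,&&\beta(T)=0,\\
&\dot\zeta+(\bA+C)\zeta-R^{-1}BD\beta+H=0,&&\zeta(T)=K,
\end{align*}
where $\bA=A-R^{-1}B^2\beta$. Put
\begin{gather*}
\Gamma_s^t=e^{\int_s^t\bA},\qquad\bar\Gamma=e^{\int_0^T|\bA|},\qquad\varpi(t)=e^{Ct}(B\zeta(t)+D),\qquad\xi_0=R^{-1}\int_0^T\varpi^2dt,\\
\Theta_2=-R^{-1}B(B\zeta+D),\qquad\Theta_1=\frac{N_0\Theta_2}{1+N_0\xi_0},\qquad\Theta_3=F\beta-QS,\qquad\Theta_4=F\zeta+L,
\end{gather*}
and $\bar\Theta_j=\int_0^T|\Theta_j|dt$. The following assumptions are in force throughout.
\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d.\ and independent of the Brownian motions. Their law $\mu$ has a density and compact support in $(0,\infty)$.
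\item[(H2)] $\varrho\triangleq e^{(2|C|+|F|)T}\bar\Gamma\bar\Theta_1(\bar\Gamma\bar\Theta_2\bar\Theta_3+\bar\Theta_4)+e^{|F|T}R^{-1}B^2T\bar\Gamma^2\bar\Theta_3<1$.
\item[(H3)] $B\sigma N_0\zeta(0)\xi_0\ne0$.
\end{description}
Condition (H2) is the contraction condition of \cite{HWX}. Let $a$ and $b$ be the smallest and largest points of the support of $\mu$, and let $x_0=\E x_{10}$ and $\nu=\E x_{10}^2$. Define
\begin{equation}\label{kappa}
c(t)=-\frac{N_0\zeta(0)\varpi(t)}{R(1+N_0\xi_0)},\qquad\Sigma=\sigma^2\nu\|c\|^2,\qquad
\kappa=\frac{Ra\sqrt\Sigma}{|B|}=\frac{a|\sigma|N_0|\zeta(0)|\sqrt{R\xi_0\nu}}{|B|(1+N_0\xi_0)}.
\end{equation}
The function $c$ is real analytic on $[0,T]$. By (H3), it has finitely many zeros and $\kappa>0$.

\begin{remark}
\emph{Take $A=C=D=F=H=L=Q=0$, $B=K=R=N_0=T=1$ and $\sigma\ne0$. Then $\varrho=0$ and $\kappa=a|\sigma|\sqrt\nu/2$. Conditions (H2) and (H3) are open, so they also hold for nearby coefficients with all couplings present.}
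\end{remark}

\section{The Limiting Control Problem with a Random Average}

For $m\in\bH$, let $\bar J_i(u_i;m)$ be the cost obtained by replacing $x^{(N)}$ with $m$ in \eqref{state} and \eqref{cost}. Thus $J_i(u)=\bar J_i(u_i;x^{(N)})$. Define
\begin{equation}\label{gm}
\begin{aligned}
\gamma^m(t)&=\E\Big[\int_t^T\Gamma_t^s\big(\Theta_3(s)m(s)-Q\eta\big)ds\,\Big|\,\cF_t\Big],\\
\tau^m&=\E\Big[\int_0^Te^{Ct}(\Theta_2\gamma^m+\Theta_4m)dt\,\Big|\,\cF_0\Big],\qquad
g^m=-\frac BR\gamma^m-\frac{N_0\varpi\,\tau^m}{R(1+N_0\xi_0)}.
\end{aligned}
\end{equation}
By \cite[Theorem 4.1]{HWX}, under (H2) there is a unique continuous deterministic $\bar x$ with
\[
\dot{\bar x}=(\bA+F)\bar x+B(cx_0+g^{\bar x}),\qquad\bar x(0)=x_0.
\]
Put $\bar g=g^{\bar x}$. We describe a control through
\[
w_i=u_i+R^{-1}B\beta x_i.
\]
The profile $\tilde u$ of \cite{HWX} is the one with $w_i=cx_{i0}+\bar g$. Finally, set
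\[
\mathcal Q(v)=\frac R2\|v\|^2+\frac{N_0}2\E\Big(\E\Big[\int_0^T\varpi v\,dt\,\Big|\,\cF_0\Big]\Big)^2,\qquad
\Phi_i(t)=\Gamma_0^t\,e^{\sigma W_i(t)-\sigma^2t/2}.
\]
Then $\mathcal Q^{1/2}$ is a norm equivalent to $\|\cdot\|$, uniformly in $N$.

\begin{lemma}\label{frozen}
For every $m\in\bH$, the cost $\bar J_i(\cdot\,;m)$ has a unique minimizer. There are $g_i^m\in\bH$ such that
\[
\bar J_i(u_i;m)-\min\bar J_i(\cdot\,;m)=\mathcal Q(w_i-cx_{i0}-g_i^m),\qquad\sum_{i=1}^N\|g_i^m-g^m\|^2\lesssim\|m-\bar x\|^2.
\]
\end{lemma}
{\it Proof.} We have $dx_i=(\bA x_i+Bw_i+Fm)dt+\sigma x_i\,dW_i$, so $u_i\mapsto w_i$ is an affine bijection of $\bH$. It\^o's formula for $\beta x_i^2$ and for $e^{Ct}(y_i-\zeta x_i)$ gives
\begin{align*}
\bar J_i&=\mathrm{const}+\E\int_0^T\Big[\frac R2w_i^2+x_i(\Theta_3m-Q\eta)\Big]dt+\frac{N_0}2\E y_i^2(0),\\
y_i(0)&=\zeta(0)x_{i0}+\E\Big[\int_0^T(\varpi w_i+e^{Ct}\Theta_4m)dt\,\Big|\,\cF_0\Big],
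\end{align*}
where the constant does not depend on $w_i$. The part of $\bar J_i$ that is quadratic in $w_i$ is therefore $\mathcal Q$.

Let $\mathcal E_i(t,s)=e^{\sigma(W_i(s)-W_i(t))-\sigma^2(s-t)/2}$. Define $\gamma_i^m,\tau_i^m,g_i^m$ by \eqref{gm} with $\Gamma_t^s\mathcal E_i(t,s)$ in place of $\Gamma_t^s$. By variation of constants, the first-order condition is
\[
Rw_i+B\gamma_i^m+N_0\varpi y_i(0)=0.
\]
It gives $(1+N_0\xi_0)y_i(0)=\zeta(0)x_{i0}+\tau_i^m$, and hence $w_i=cx_{i0}+g_i^m$. This proves the identity.

Given $\cF_t$, the variables $\mathcal E_i(t,s)-1$, $1\le i\le N$, are centered and orthogonal, with variance at most $e^{\sigma^2T}$. Thus
\[
\gamma_i^m(t)-\gamma^m(t)=\int_t^T\Gamma_t^s\Theta_3(s)\,\E\big[(\mathcal E_i(t,s)-1)(m-\bar x)(s)\,\big|\,\cF_t\big]ds.
\]
The conditional Bessel inequality yields $\sum_i\|\gamma_i^m-\gamma^m\|^2\lesssim\|m-\bar x\|^2$. Since $\|g_i^m-g^m\|\lesssim\|\gamma_i^m-\gamma^m\|$, the estimate follows. \hfill$\Box$

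\medskip
From now on, $m=x^{(N)}$ is the average generated by the profile under consideration, and
\[
G_i=\mathcal Q(w_i-cx_{i0}-g_i^m).
\]

\begin{lemma}\label{gap}
For large $N$, every profile satisfies $|\epsilon_i(u)-G_i|\lesssim N^{-1}(1+\|m\|^2+G_i)$.
\end{lemma}
{\it Proof.} Let agent $i$ switch to $u_i'$, producing states $x_j'$ with average $m'$. Put $G'=\bar J_i(u_i';m)-\min\bar J_i(\cdot\,;m)$. Variation of constants gives
\[
\big(\E|x_j'(t)-x_j(t)|^2\big)^{1/2}\lesssim1_{\{j=i\}}\|u_i'-u_i\|+\int_0^t\big(\E|m'(s)-m(s)|^2\big)^{1/2}ds.
\]
Averaging over $j$ and applying Gronwall's inequality, we get $\|m'-m\|\lesssim N^{-1}\|u_i'-u_i\|$.

We also have $\frac R2\|u_i'\|^2\le\bar J_i(u_i';m)\le G'+\bar J_i(0;m)\lesssim G'+1+\|m\|^2$, and likewise for $u_i$ with $G_i$. As $\bar J_i$ is quadratic,
\[
|\bar J_i(u_i';m')-\bar J_i(u_i';m)|\lesssim\|m'-m\|\,(1+\|u_i'\|+\|m\|+\|m'\|).
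\]
Therefore
\[
J_i(u)-J_i(u_i',u_{-i})=G_i-G'+O\big(N^{-1}(1+\|m\|^2+G_i+G')\big).
\]
For the lower bound on $\epsilon_i(u)$, choose $u_i'$ with $G'=0$. For the upper bound, note that $-G'+O(G'/N)\le0$ when $N$ is large. \hfill$\Box$

\begin{lemma}\label{apriori}
Put $v_i=w_i-cx_{i0}-g^m$ and $V^2=\frac1N\sum_i\|v_i\|^2$. For large $N$, every profile with $\epsilon=\epsilon(u)\le1$ satisfies
\[
V\le\sqrt{2\epsilon/R}+O(N^{-1/2}),\qquad\|m-\bar x\|_*+\|g^m-\bar g\|_*\lesssim\sqrt\epsilon+N^{-1/2}.
\]
\end{lemma}
{\it Proof.} Let $M=\|m-\bar x\|_*$, which is finite. Lemma \ref{gap} gives $G_i\le\epsilon+O(N^{-1}(1+M^2))$. By Lemma \ref{frozen},
\begin{equation}\label{Vb}
V\le\sqrt{2\epsilon/R}+O\big(N^{-1/2}(1+M)\big).
\end{equation}
Conditional expectation is an $L^2$ contraction. So for any profile,
\begin{equation}\label{lip}
\|\gamma^m-\gamma^{\bar x}\|_*\le\bar\Gamma\bar\Theta_3M,\qquad
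\big(\E|\tau^m-\tau^{\bar x}|^2\big)^{1/2}\le e^{|C|T}(\bar\Gamma\bar\Theta_2\bar\Theta_3+\bar\Theta_4)M.
\end{equation}
In particular $\|g^m-\bar g\|_*\lesssim M$, and the state equation gives $\frac1N\sum_i\|x_i\|^2\lesssim1+M^2+V^2$. Next,
\begin{align*}
d(m-\bar x)={}&\Big[(\bA+F)(m-\bar x)+B(g^m-\bar g)+Bc\,(m(0)-x_0)+\frac BN\sum_iv_i\Big]dt\\
&+\frac\sigma N\sum_ix_i\,dW_i.
\end{align*}
Solve this equation by variation of constants. Since $Bg^m=-R^{-1}B^2\gamma^m+e^{Ct}\Theta_1\tau^m$, the bounds \eqref{lip} show that $B(g^m-\bar g)$ contributes at most $\varrho M$ in the norm $\|\cdot\|_*$. By independence of the initial states and of the Brownian motions,
\[
M\le\varrho M+O\big(V+N^{-1/2}(1+M)\big).
\]
Together with \eqref{Vb} and (H2), this proves both claims. \hfill$\Box$

\begin{proposition}\label{orig}
Under \emph{(H1)--(H3)}, $\epsilon(\tilde u)=O(1/N)$.
\end{proposition}
{\it Proof.} For this profile, $\|m-\bar x\|_*^2=O(1/N)$ by \cite[Lemma 5.1]{HWX}. Lemma \ref{frozen} and \eqref{lip} give $G_i=\mathcal Q(\bar g-g_i^m)=O(1/N)$. Now apply Lemma \ref{gap}. \hfill$\Box$

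\medskip
We record a form of the dynamics that holds for every profile. Put
\begin{equation}\label{rho}
f(t,z)=B\big(c(t)z+\bar g(t)\big)+F\bar x(t),\qquad\rho_i=B(w_i-cx_{i0}-\bar g)+F(m-\bar x).
\end{equation}
Then $\dot{\bar x}=\bA\bar x+f(t,x_0)$, and
\begin{equation}\label{dyn}
dx_i=\big(\bA x_i+f(t,x_{i0})+\rho_i\big)dt+\sigma x_i\,dW_i,\qquad
\frac d{dt}\frac{x_i}{\Phi_i}=\frac{f(t,x_{i0})+\rho_i}{\Phi_i}.
\end{equation}
Under the hypotheses of Lemma \ref{apriori},
\begin{equation}\label{rhob}
\frac1N\sum_i\big(\|\rho_i\|^2+\|w_i-cx_{i0}-\bar g\|^2\big)\lesssim\epsilon(u)+\frac1N.
\end{equation}

\section{Lower Bounds on the Nash Error}

We state both lower bounds first. Their proofs follow two lemmas.

\begin{theorem}\label{lower}
Assume \emph{(H1)--(H3)}. If the profiles $u^N$ are Markov with $o(N)$ bits of memory, then
\[
\liminf_{N\to\infty}\sqrt N\,\epsilon(u^N)\ge\kappa.
\]
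\end{theorem}

\begin{theorem}\label{simple}
Assume \emph{(H1)--(H3)}. There is $\epsilon_0>0$ such that, for all large $N$, every profile of either of the following forms has $\epsilon(u)\ge\epsilon_0$:

\emph{(a)} $u_i(t)=\phi_i(t,x_i(t))$ for all $i$, with Borel functions $\phi_i$;

\emph{(b)} $u(t)=\Pi(t)x(t)+\phi(t)$, with a deterministic matrix $\Pi(t)$ and vector $\phi(t)$.
\end{theorem}

Let $X_i\sim\mu$ and $Z_i\sim\mathcal N(0,1)$ be mutually independent, and put $Y_i^s=X_ie^{\sigma\sqrt sZ_i}$. The first lemma compares any profile with this uncontrolled model, until some agent approaches the origin.

\begin{lemma}\label{girsanov}
Let $I\subset\{1,\dots,N\}$ be nonempty, $0<r<a$, and $T_r=\inf\{t:\min_{i\in I}x_i(t)\le r\}$, with $\inf\emptyset=\infty$. For every profile, $s\in(0,T]$, $\Lambda>0$ and Borel $\psi:\R^I\times\R^I\to[0,1]$,
\[
\E\big[1_{\{T_r>s\}}\psi(x_I(0),x_I(s))\big]\le e^\Lambda\,\E\psi(X_I,Y_I^s)+\frac{C_r}\Lambda\Big(1+|I|s+\sum_{i\in I}\|\rho_i\|^2\Big).
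\]
The constant $C_r$ depends only on $r$ and the data of the model.
\end{lemma}
{\it Proof.} For $i\in I$ and $t\le T_r$, we have $d\log x_i=\sigma(dW_i+\vartheta_i\,dt)$, where
\[
\sigma\vartheta_i=\bA-\sigma^2/2+\big(f(t,x_{i0})+\rho_i\big)/x_i.
\]
Let $T'$ be the minimum of $T_r$, $s$ and the first time at which $\int_0^t|\vartheta|^2$ reaches $\Lambda$. Markov's inequality gives
\[
P(T_r>s,\ T'<s)\lesssim\Lambda^{-1}\Big(|I|s+\sum_{i\in I}\|\rho_i\|^2\Big).
\]
Put $\mathcal Z=\exp\big(-\int_0^{T'}\vartheta\cdot dW_I-\frac12\int_0^{T'}|\vartheta|^2dt\big)$. By Chebyshev's inequality, $P(\mathcal Z<e^{-\Lambda})\le4/\Lambda$.

Novikov's condition holds. Under the measure $\mathcal Z\,dP$, the process $\tilde W=W_I+\int_0^{\cdot\wedge T'}\vartheta\,dt$ is therefore a Brownian motion independent of $\cF_0$, and the law of $x(0)$ is unchanged. On $\{T'=s\}$ we have $x_i(s)=x_{i0}e^{\sigma\tilde W_i(s)}$. Hence the event $\{T'=s,\ \mathcal Z\ge e^{-\Lambda}\}$ contributes at most $e^\Lambda\E\psi(X_I,Y_I^s)$. \hfill$\Box$

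\medskip
For $z\in\R^N$, let $|z|_\circ$ be the Euclidean distance from $z$ to the line spanned by $\mathbf1=(1,\dots,1)$.

\begin{lemma}\label{static}
Fix $\lambda>0$ and $0<q<\sigma^2\nu$, and let $s=\lambda N^{-1/2}$. There is $\iota>0$ with the following property for large $N$. If the random vector $\hat X\in\R^N$ is conditionally independent of $X=(X_1,\dots,X_N)$ given $Y^s$, then
\[
P\big(|X-\hat X|_\circ^2\le qNs\big)\le e^{-\iota N}.
\]
\end{lemma}
{\it Proof.} For $\theta>0$, put $\Xi_s=\E\sup_{z\in\R}\E\big[e^{-\theta(X_1-z)^2/s}\,\big|\,Y_1^s\big]$. Let $\varphi$ be the density of $\log X_1$ and $\mathsf n$ the standard normal density. Then
\[
\Xi_s=\int_\R\sup_{z\in\R}\int_\R\varphi(y-\sigma\sqrt s\,t)\,\mathsf n(t)\exp\Big\{-\theta\Big(\frac{e^{y-\sigma\sqrt s\,t}-e^y}{\sqrt s}-z\Big)^2\Big\}dt\,dy.
\]
Let $s\to0$. Replacing $\varphi(y-\sigma\sqrt s\,t)$ by $\varphi(y)$ changes this expression by $o(1)$, because translation is continuous in $L^1$. Replacing the quotient by its limit $-\sigma e^yt$ then changes it by $o(1)$ as well. Indeed, $z\mapsto e^{-\theta z^2}$ is bounded and Lipschitz, so the error is bounded independently of $z$ and dominated convergence applies. The remaining supremum is attained at $z=0$. Hence
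\[
\lim_{s\to0}\Xi_s=\E(1+2\theta\sigma^2X_1^2)^{-1/2}=1-\theta\sigma^2\nu+O(\theta^2).
\]
Fix $q'\in(q,\sigma^2\nu)$, and then $\theta$ so small that $e^{\theta q'}\lim_{s\to0}\Xi_s<1$.

We may assume $\sum_i\hat X_i=0$. Then $|X-\hat X|_\circ=|X-\hat X-\bar X\mathbf1|$, where $\bar X=\frac1N\sum_iX_i\in[a,b]$. Take a $1/N$-net of $[a,b]$ with $O(N)$ points. On the event in question, some point $t$ of the net satisfies
\[
|X-\hat X-t\mathbf1|^2\le qNs+1/N\le q'Ns.
\]
Given $(Y^s,\hat X)$, the $X_i$ are independent, with laws $P(X_i\in\cdot\,|\,Y_i^s)$. So for each $t$ this inequality has probability at most $(e^{\theta q'}\Xi_s)^N$. A union bound finishes the proof. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{lower}.} It suffices to consider a subsequence along which $\sqrt N\epsilon(u^N)$ is bounded. Fix $0<r<\min(1,a/2)$ and an integer $j_0$ with $(1-r)\Sigma j_0r\ge2a\sqrt\Sigma/|B|$. Put
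\[
s_j=jrN^{-1/2},\qquad\Delta=s_{j_0},\qquad\mathcal V_1=\frac1N\sum_i\int_0^\Delta v_i^2dt,\qquad\mathcal V_2=\frac1N\sum_i\int_\Delta^Tv_i^2dt,
\]
so that $V^2=\E(\mathcal V_1+\mathcal V_2)$. Define $T_r$ with $I=\{1,\dots,N\}$.

\emph{Step 1: the cost of approaching the origin early.} We have $\rho_i=Bv_i+\rho^*$, where $\rho^*=B(g^m-\bar g)+F(m-\bar x)$ does not depend on $i$. By Lemma \ref{apriori}, $\|\rho^*\|\to0$. Also, $\max_i\sup_{t\le\Delta}|\log\Phi_i(t)|\to0$ in probability.

Use the second equation in \eqref{dyn}. Outside an event of probability $o(1)$, any agent that reaches $r$ at the time $T_r\le\Delta$ satisfies $|B|\int_0^{T_r}|v_i|dt\ge a-2r$. By the Cauchy--Schwarz inequality, with probability tending to one,
\begin{equation}\label{early}
T_r\le\Delta\quad\Longrightarrow\quad\mathcal V_1\ge\frac{(a-2r)^2}{B^2NT_r}.
\end{equation}

\emph{Step 2: the cost of approaching it late.} Put $c_\Delta=\int_\Delta^Tc^2dt$ and $\hat X_i=c_\Delta^{-1}\int_\Delta^Tcw_i\,dt$. Then $\hat X_i-x_{i0}$ is the sum of $c_\Delta^{-1}\int_\Delta^Tcv_i\,dt$ and a term that does not depend on $i$. Thus
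\begin{equation}\label{est}
c_\Delta|x(0)-\hat X|_\circ^2\le N\mathcal V_2.
\end{equation}
Fix $s=s_j$ with $1\le j\le j_0$, and let $q=(1-r/2)\sigma^2\nu$. The vector $\hat X$ is a function of the future after $s$. So its conditional law given $\cF_s$ is a kernel $\mathsf K(x(s),\mathsf m_s;\cdot)$. Define
\[
\psi(z,y)=\max_l\mathsf K\big(y,l;\{\hat z:|z-\hat z|_\circ^2\le qNs\}\big),
\]
where $l$ runs over the $e^{o(N)}$ values of $\mathsf m_s$. Lemma \ref{static}, applied for each $l$, gives $\E\psi(X,Y^s)\le e^{o(N)-\iota N}$. By Lemma \ref{girsanov} with $\Lambda=N^{3/4}$, and by \eqref{rhob},
\[
P\big(T_r>s,\ |x(0)-\hat X|_\circ^2\le qNs\big)\le e^{o(N)-\iota N}+O(N^{-1/4}).
\]
Now use \eqref{est} and $c_\Delta\to\|c\|^2$. With probability tending to one, for all $0\le j\le j_0$,
\begin{equation}\label{late}
T_r>s_j\quad\Longrightarrow\quad\mathcal V_2\ge(1-r)\Sigma s_j.
\end{equation}

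\emph{Step 3: the balance.} Suppose that \eqref{early} and \eqref{late} hold. If $s_j<T_r\le s_{j+1}$ for some $0\le j<j_0$, the arithmetic-geometric mean inequality gives
\[
\sqrt N(\mathcal V_1+\mathcal V_2)\ge\frac{(a-2r)^2}{B^2(j+1)r}+(1-r)\Sigma jr\ge\frac{2(a-2r)\sqrt{(1-r)\Sigma}}{|B|}-r\Sigma.
\]
If $T_r>\Delta$, the last bound holds by the choice of $j_0$. Take expectations, let $N\to\infty$, and then let $r\to0$. We obtain $\liminf\sqrt N\,V^2\ge2a\sqrt\Sigma/|B|=2\kappa/R$. The first estimate of Lemma \ref{apriori} completes the proof. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{simple}.} Suppose that profiles of one of the two forms have $\epsilon(u^N)\to0$ along a sequence $N\to\infty$. Then the left side of \eqref{rhob} tends to zero. Let $\hat x_i$ solve \eqref{dyn} with $\rho_i=0$. The pairs $(x_{i0},\hat x_i)$ are i.i.d., their law does not depend on $N$, and $\E\sup_t|x_i-\hat x_i|^2\lesssim\|\rho_i\|^2$.

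(a) Choose $i=i(N)$ with $\|\rho_i\|+\|w_i-cx_{i0}-\bar g\|\to0$. Along a further subsequence,
\[
\E|w_i(s)-c(s)x_{i0}-\bar g(s)|^2\to0\quad\text{for almost every }s.
\]
Fix such an $s>0$ with $c(s)\ne0$ and $P(\min_{[0,s]}\hat x_1>a/2)>1/2$. By the form of the feedback, there are Borel functions $\psi_N$ with $\psi_N(x_i(s))-x_{i0}\to0$ in probability.

Apply Lemma \ref{girsanov} with $I=\{i\}$, $r=a/4$ and $\psi(z,y)=1_{\{|z-\psi_N(y)|\le\theta\}}$. Letting $N\to\infty$ gives, for all $\theta,\Lambda>0$,
\[
\frac12\le e^\Lambda\,\E\sup_zP\big(|X_1-z|\le\theta\,\big|\,Y_1^s\big)+\frac{C_r(1+s)}\Lambda.
\]
The conditional law of $X_1$ has a density, so the first term on the right vanishes as $\theta\to0$. Letting $\Lambda\to\infty$ afterwards gives a contradiction.

(b) In the same way, pass to a subsequence and fix $s>0$ with $c(s)\ne0$ and
\[
\sum_i\E|w_i(s)-c(s)x_{i0}-\bar g(s)|^2=o(N).
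\]
Let $\mathcal S\subset L^2(\Omega)$ be the span of $1,x_1(s),\dots,x_N(s)$. It contains every $w_i(s)$. Hence the squared distances from the $2N$ variables $x_{i0},\hat x_i(s)$ to $\mathcal S$ sum to $o(N)$.

The pair $(x_{10},\hat x_1(s))$ has a nonsingular covariance matrix, since
\[
\mathrm{Var}(\hat x_1(s)\,|\,x_{10})=\sigma^2\int_0^s(\Gamma_t^s)^2\,\E[\hat x_1^2(t)\,|\,x_{10}]\,dt>0.
\]
Center and orthonormalize each pair. This gives $2N$ orthonormal variables whose squared distances to $\mathcal S$ sum to $o(N)$. By Bessel's inequality, that sum is at least $2N-\dim\mathcal S\ge N-1$, a contradiction. \hfill$\Box$

\section{$\epsilon$-Nash Equilibrium Analysis of a Markov Feedback}

We now show that the constant in Theorem \ref{lower} is attained.

\begin{theorem}\label{upper}
Under \emph{(H1)--(H3)}, there are Lipschitz feedbacks whose profiles $u^N$ satisfy
\[
\lim_{N\to\infty}\sqrt N\,\epsilon(u^N)=\kappa.
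\]
\end{theorem}

The feedback works in four stages. First it drives the lowest agent, which we call the \emph{recorder}, close to the origin. Then it writes a quantized copy of $x$ into the logarithm of the recorder's state. Next it moves the agent with the following index to a large value. This marks the recorder, which is needed because other agents may later cross zero. In the last stage all agents locate the recorder by this mark and read their own entries.

Fix $\lambda>0$ and $0<r<a/10$, and let $N$ be large. Indices are taken modulo $N$. Put
\[
\delta=\lambda N^{-1/2},\qquad U=\frac{a+3r}\delta,\qquad h=N^{-10},\qquad t_*=N^{-1/8},\qquad n=\lceil2bN+2\rceil^N.
\]
Choose $k=k(N)$ so large that
\begin{equation}\label{k}
k\ge3n/h,\qquad(U/k)\,e^{-kr/(2U)}\le k^{-2}/4,
\end{equation}
and put $\alpha=4k/\sigma^2$. Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,a/4]$ and to $0$ on $[a/2,\infty)$. Write
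\[
\langle z\rangle=\min(z^+,2b),\qquad\pi_i(x)=\frac{(x_i\vee e^{-k})^{-\alpha}}{\sum_j(x_j\vee e^{-k})^{-\alpha}}.
\]
Define the feedback by
\[
Bu_i=-R^{-1}B^2\beta x_i-Fx^{(N)}+(1-\omega_i)f(t,e_i)+p_i.
\]
The switch $\omega_i$, the estimate $e_i$ and the push $p_i$ are the following functions of $(t,x)$:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
t&\omega_i&e_i&p_i\\\hline
{[0,\delta)}&\chi(x_i)&\langle x_i\rangle&-\pi_i(x)\min(U,kx_i^+)\\
{[\delta,\delta+h)}&\chi(x_i)&\langle x_i\rangle&-\omega_i\min\big(1,3kh^{-1}\mathsf E(x)\langle x_i\rangle\big)\\
{[\delta+h,t_*)}&\chi(x_i)&\mathsf D_i\big(\sum_j\omega_j\langle x_j\rangle\big)&N^{1/4}\omega_{i-1}\\
{[t_*,T]}&1-\chi(N^{-1/20}x_{i+1})&\mathsf D_i\big(\sum_j\omega_j\langle x_j\rangle\big)&0
\end{array}
\]
It remains to specify the encoder $\mathsf E$ and the decoder $\mathsf D$. The law of $x(\delta)$ does not depend on them. By averaging over translations, we can choose a deterministic translate $\mathsf G$ of $N^{-1}\mathbb Z$ such that
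\begin{equation}\label{grid}
P\big(\mathrm{dist}(x_i(\delta),\mathsf G)\le2N^{-4}\text{ for some }i\big)\le4N^{-2}.
\end{equation}
Remove the open $N^{-4}$-neighborhood of $\mathsf G$ from $\R$, and keep the remaining intervals that meet $[0,2b]$. Their $N$-fold products are disjoint compact cubes $\mathsf C_1,\mathsf C_2,\dots$, at most $n$ in number. Choose points $\mathsf z^l\in\mathsf C_l\cap[0,2b]^N$. The intervals
\[
\mathsf I_l=\big[e^{-3kl-3k/2},\,e^{-3kl+k/2}\big]
\]
are also disjoint. Let $\mathsf E:\R^N\to[0,n]$ and $\mathsf D:\R\to[0,2b]^N$ be Lipschitz maps with $\mathsf E=l$ on $\mathsf C_l$ and $\mathsf D=\mathsf z^l$ on $\mathsf I_l$.

Every entry in the table is bounded and Lipschitz in $x$, so this is a Lipschitz feedback. Its closed loop satisfies
\begin{equation}\label{ode}
\frac d{dt}\frac{x_i}{\Phi_i}=\frac{(1-\omega_i)f(t,e_i)+p_i}{\Phi_i},
\end{equation}
where $f(t,e_i)$ is bounded uniformly in $N$. For each Brownian path, \eqref{ode} is a Lipschitz system of ordinary differential equations for $(x_i/\Phi_i)_i$. It therefore has a unique solution.

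Let $\Omega_N$ be the event on which the following hold for every $i$:
\begin{itemize}
\item $\min_jx_{j0}\le a+r$ and $\mathrm{dist}(x_i(\delta),\mathsf G)>2N^{-4}$;
\item $|\log\Phi_i|\le N^{-1/32}$ on $[0,t_*]$ and $|\log\Phi_i|\le\frac1{100}\log N$ on $[0,T]$;
\item $|\log\Phi_i-\log\Phi_i(\delta)|\le N^{-9/2}$ on $[\delta,\delta+h]$;
\item the martingale $\mathcal M=\sigma\sum_j\int_0^\cdot\pi_j\,dW_j$ satisfies $|\mathcal M|\le N^{-1/32}$ on $[0,\delta]$.
\end{itemize}
We have $\mu([a,a+r])>0$ and $\sum_j\pi_j^2\le1$. So \eqref{grid} and the exponential martingale inequality give $P(\Omega_N^c)=O(N^{-2})$. In the next two lemmas $N$ is large, and all error terms are uniform on $\Omega_N$.

\begin{lemma}\label{select}
On $\Omega_N$ there is an index $j^*$ such that $e^{-k}\le x_{j^*}(\delta)\le k^{-2}/2$, while $a-4r\le x_i(t)\le b+r$ for all $i\ne j^*$ and $t\le\delta$.
\end{lemma}
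{\it Proof.} For $t<\delta$, until some state reaches $e^{-k}$,
\begin{equation}\label{logx}
d\log x_i=\big[-\pi_i\min(U/x_i,k)+O(1)\big]dt+\sigma\,dW_i.
\end{equation}
Here we used that $1-\chi(x_i)$ vanishes for $x_i\le a/4$. On $\Omega_N$ it follows that $\log x_i(t)\ge\log a-k\delta-o(1)>-k$. Thus no state reaches $e^{-k}$ by time $\delta$.

Put $\underline x=\min_jx_j$ and $\ell=-\alpha^{-1}\log\sum_jx_j^{-\alpha}$. Then $0\le\log\underline x-\ell\le\alpha^{-1}\log N$. It\^o's formula, applied up to the same stopping time, gives
\[
d\ell=\sum_j\pi_j\,d\log x_j-2k\Big(1-\sum_j\pi_j^2\Big)dt.
\]
The largest weight $\bar\pi$ belongs to a lowest agent. Moreover, $\sum_j\pi_j^2\le\bar\pi$ and $\bar\pi^2+2(1-\bar\pi)\ge1$. So, if $C_1$ bounds the $O(1)$ term in \eqref{logx}, the drift of $\ell$ is at most $-\min(U/\underline x,k)+C_1$.

On $\Omega_N$, the positive function $\Upsilon=\exp(\ell-\mathcal M-C_1t)$ is therefore absolutely continuous, and
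\[
\Upsilon=(1+o(1))\underline x,\qquad\Upsilon(0)\le a+r,\qquad\dot\Upsilon\le-\min\big((1-o(1))U,\,k\Upsilon\big).
\]
It must reach $U/k$ by time $(a+2r)/U$. During the remaining time, which is at least $r/U$, it satisfies $\dot\Upsilon\le-k\Upsilon/2$. By \eqref{k}, $\Upsilon(\delta)\le k^{-2}/4$. Hence $x_{j^*}(\delta)\le k^{-2}/2$ for some $j^*$.

Finally, $\sum_i\int_0^\delta|p_i|dt\le U\delta=a+3r$, and \eqref{ode} gives
\[
x_i(t)=x_{i0}-\int_0^t|p_i|ds+o(1),\qquad t\le\delta.
\]
Agent $j^*$ thus receives a total push of at least $a-o(1)$. At most $3r+o(1)$ is left for all the others, which proves the bounds on their states. \hfill$\Box$

\begin{lemma}\label{read}
On $\Omega_N$, we have $\omega_i=1_{\{i=j^*\}}$ and $|e_i-x_i(\delta)|\le1/N$ for all $i$ and all $t\in[\delta,T]$.
\end{lemma}
{\it Proof.} On $[\delta,\delta+h]$, equation \eqref{ode} gives $|x_i(t)-x_i(\delta)|=O(N^{-9/2})$. This proves the claims for the second stage, and shows that $x(t)$ stays in a single cube $\mathsf C_l$ during it.

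In this stage $x_{j^*}/\Phi_{j^*}$ is positive and nonincreasing, so $x_{j^*}\le k^{-2}$. By \eqref{k} the truncation in $p_{j^*}$ is inactive, and $p_{j^*}=-3klh^{-1}x_{j^*}$. Hence, at $t=\delta+h$,
\begin{equation}\label{reg}
x_{j^*}(t)=x_{j^*}(\delta)\,e^{-3kl}\,\Phi_{j^*}(t)/\Phi_{j^*}(\delta).
\end{equation}

On $[\delta+h,T]$, solve \eqref{ode} with the frozen values $\omega_i=1_{\{i=j^*\}}$, $e_i=\mathsf z_i^l$ and $p_i=N^{1/4}1_{\{i=j^*+1,\ t<t_*\}}$. We check that the table returns these same values along the solution.

Formula \eqref{reg} continues to hold, so $x_{j^*}(t)\in\mathsf I_l$. For $t<t_*$, all other states are at least $a-4r-o(1)>a/2$. For $t\ge t_*$,
\[
x_{j^*+1}(t)\ge N^{-1/100}\big(\tfrac12N^{1/8}-O(N^{1/100})\big)\ge N^{1/10},\qquad|x_i(t)|=O(N^{1/50})\quad(i\ne j^*+1).
\]
In both cases the table gives $\omega_i=1_{\{i=j^*\}}$. It then gives $e_i=\mathsf D_i(x_{j^*})=\mathsf z_i^l$ and the stated $p_i$.

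By uniqueness for \eqref{ode}, this solution is the closed-loop state. Both $\mathsf z^l$ and $x(\delta)$ lie in $\mathsf C_l$, whose sides are shorter than $1/N$. \hfill$\Box$

\medskip
The next lemma isolates the two sources of error. Put
\[
p_i^0=p_i1_{[0,\delta)},\qquad d_i(t)=\sigma c(t)x_{i0}W_i(\delta)1_{[\delta,T]}(t).
\]
Then $\|d_i\|^2=\Sigma\delta$. The agents are exchangeable during the first stage, and $\sum_i|p_i^0|\le U$ everywhere. Therefore
\begin{equation}\label{push}
\|p_i^0\|^2\le\frac{U^2\delta}N=\frac{(a+3r)^2}{N\delta},\qquad\E\Big(\int_0^T|p_i^0|dt\Big)^2\le\frac{(a+3r)^2}N.
\end{equation}

\begin{lemma}\label{remainder}
For this feedback, $\|\rho_i-p_i^0-Bd_i\|^2=O(N^{-5/8})$.
\end{lemma}
{\it Proof.} Comparing \eqref{dyn} with \eqref{ode} gives $\rho_i=(1-\omega_i)f(t,e_i)-f(t,x_{i0})+p_i$. Let
\[
\Omega_{N,i}=\Omega_N\cap\{j^*\ne i,\ j^*\ne i-1\}.
\]
The $N$ events ``$j$ is the only agent with $x_j(\delta)\le a/4$'' are disjoint and equally likely. So $P(\Omega_{N,i}^c)=O(1/N)$.

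Always $\int_0^T(\rho_i-p_i^0)^2dt=O(1+N^{1/2}t_*)=O(N^{3/8})$. By the Cauchy--Schwarz inequality, $\E[1_{\Omega_{N,i}^c}\int_0^Td_i^2dt]=O(\delta N^{-1/2})$. Thus $\Omega_{N,i}^c$ contributes $O(N^{-5/8})$.

On $\Omega_{N,i}$, Lemmas \ref{select} and \ref{read} show that $\omega_i=0$ and $p_i=p_i^0$ on all of $[0,T]$. Hence $\rho_i-p_i^0=Bc(e_i-x_{i0})$, with $|e_i-x_i(t\wedge\delta)|\le1/N$.

For $t\le\delta$, equation \eqref{ode} gives $x_i(t)=\Phi_i(t)x_{i0}+O(\delta+\int_0^T|p_i^0|ds)$ on $\Omega_N$. Also $\E|\Phi_i(t)-1-\sigma W_i(t)|^2=O(t^2)$. By \eqref{push},
\[
\E\big[1_{\Omega_N}|x_i(t)-x_{i0}-\sigma x_{i0}W_i(t)|^2\big]=O(1/N),\qquad t\le\delta.
\]
Since $\int_0^\delta\E W_i^2(t)dt=O(1/N)$, the event $\Omega_{N,i}$ contributes $O(1/N)$. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{upper}.} We have $\|\frac1N\sum_ip_i^0\|\le U\sqrt\delta/N$, and the $d_i$ are orthogonal. Lemma \ref{remainder} therefore gives
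\[
\Big\|\frac1N\sum_i\rho_i\Big\|=O(N^{-5/16}).
\]
It also gives $\|\rho_i\|=O(1)$, and so $\|x_i\|=O(1)$. Average the first equation in \eqref{dyn} and subtract the equation for $\bar x$. This yields $\|m-\bar x\|_*=O(N^{-5/16})$. By Lemma \ref{frozen} and \eqref{lip}, $\|g_i^m-\bar g\|$ obeys the same bound. In view of \eqref{rho},
\[
\big\|(w_i-cx_{i0}-g_i^m)-(B^{-1}p_i^0+d_i)\big\|=O(N^{-5/16})=o(N^{-1/4}).
\]
The processes $p_i^0$ and $d_i$ are supported on disjoint time intervals, and $\E[d_i(t)\,|\,\cF_0]=0$. By \eqref{push},
\[
\mathcal Q(B^{-1}p_i^0+d_i)\le\frac R2\Big(\frac{(a+3r)^2}{B^2N\delta}+\Sigma\delta\Big)+O(1/N).
\]
The triangle inequality for $\mathcal Q^{1/2}$ and Lemma \ref{gap} now give
\[
\limsup_{N\to\infty}\sqrt N\,\epsilon(u^N)\le\frac R2\Big(\frac{(a+3r)^2}{B^2\lambda}+\Sigma\lambda\Big).
\]
For $\lambda=(a+3r)/(|B|\sqrt\Sigma)$, the right side equals $(1+3r/a)\kappa$. A diagonal argument with $r\to0$ produces Lipschitz feedbacks with $\limsup\sqrt N\epsilon(u^N)\le\kappa$. Their profiles are Markov, so Theorem \ref{lower} supplies the reverse inequality. \hfill$\Box$

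\begin{remark}
\emph{The feedback is centralized and nonlinear. By Theorem \ref{simple}, it cannot be replaced by an own-state or an affine feedback. Its Lipschitz constant grows extremely fast with $N$, so it shows that the lower bound is sharp but is not a practical design.}
\end{remark}

\section{Conclusions}

Under (H1)--(H3), and for open-loop deviations, the least Nash error of Markov strategies in the game of \cite{HWX} is asymptotic to $\kappa N^{-1/2}$. In particular, for large $N$ no exact open-loop equilibrium is Markov. Remembering the initial state lowers the error to $O(1/N)$, while own-state or affine feedback without memory leaves an error bounded away from zero.

We have not treated initial laws whose support contains the origin, where the rate may depend on the mass near zero. Other open cases are feedbacks with a prescribed Lipschitz bound, and deviations to which the other agents react through their feedback laws.

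\begin{thebibliography}{99}

\bibitem{BFK} A. Banner, R. Fernholz and I. Karatzas. Atlas models of equity markets. \emph{Ann. Appl. Probab.}, \textbf{15}, 2296--2330, 2005.

\bibitem{GPS} P. Grover, S. Y. Park and A. Sahai. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514, 2010.

\bibitem{HWX} J. Huang, S. Wang and H. Xiao. Mean field linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations. arXiv:1311.1876, 2013.

\bibitem{hcm07} M. Huang, P. Caines and R. Malham\'e. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Trans. Automat. Control}, \textbf{52}, 1560--1571, 2007.

\bibitem{hmc06} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6}, 221--251, 2006.

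\bibitem{HZ} M. Huang and M. Zhou. Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. \emph{IEEE Trans. Automat. Control}, \textbf{65}, 1397--1412, 2020.

\bibitem{ZH} Z. Huang. Mean field games with forward-backward state dynamics: maximum principle and well-posedness. arXiv:2612.25233, 2026.

\bibitem{Lacker} D. Lacker. Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.}, \textbf{125}, 2856--2894, 2015.

\bibitem{ll} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan. J. Math.}, \textbf{2}, 229--260, 2007.

\bibitem{LWZ} Y. Liang, B.-C. Wang and H. Zhang. Open-loop and closed-loop strategies for linear quadratic mean field games: the direct approach. arXiv:2504.13496, 2025.

\bibitem{LM} G. Lipsa and N. Martins. Optimal memoryless control in Gaussian noise: a simple counterexample. \emph{Automatica}, \textbf{47}, 552--558, 2011.

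\bibitem{Liu} J. Liu. Nash bounds for entropy-regularized linear-quadratic games with continuous types. arXiv:2611.38871, 2026.

\bibitem{MS} S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In \emph{Learning, Control and Hybrid Systems}, Springer, 281--293, 1999.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. \emph{IEEE Trans. Inform. Theory}, \textbf{62}, 35--55, 2016.

\bibitem{SS} Y. Si and J. Shi. Backward linear-quadratic mean field stochastic differential games: a direct method. arXiv:2411.18891, 2024.

\bibitem{WYZ} H. Wang, J. Yong and C. Zhou. Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994, 2022.

\bibitem{W68} H. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, \textbf{6}, 131--147, 1968.

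\bibitem{WV} Y. Wu and S. Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, \textbf{57}, 4857--4879, 2011.

\bibitem{ZL} L. Zhang and X. Li. Mean field game for linear quadratic stochastic recursive systems. arXiv:1908.05063, 2019.

\end{thebibliography}
\end{document}
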